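# The Closed-Loop Price of Changepoints in Stable Systems with Linear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose dynamics shift at unknown times can keep its excess prediction error logarithmic in time and linear in the number of shifts. Its control cost is a different matter, because a harmful shift may leave no trace in the data that the current controller collects. We study this cost for nonlinear systems made of a stable nominal model and a linear decoder acting on fixed bounded features. The noise is Gaussian, the input set is compact, the decoder set is compact and convex, and the stage cost grows at most quadratically. The system runs along one trajectory, and its $\kappa$ shifts may be arbitrarily small, close together, and triggered by that trajectory. We prove that the minimax regret over $T$ steps is $\kappa\Lambda(T/\kappa)$, up to logarithmic factors and an additive $\kappa$, where $\Lambda$ is defined by steady-state costs and information rates. When optimal inputs are unique, logarithmic regret is attainable *if and only if* shifts are *visible*: the cost of keeping the old optimal policy is at most a constant multiple of the information it yields. A certainty-equivalent controller then attains $O(\kappa\log T)$ without probing. In all cases the minimax regret is $O(\sqrt{\kappa T}\log T)$, and every exponent in $(0,1/2]$ occurs. In one example, announcing the shift times lowers the regret from $\Omega(\sqrt{\kappa T})$ to $O(\kappa\log^5T)$.

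## I. Introduction

A robot that drops a payload or loses thrust has to repair its model while it keeps moving. Yadav, Das, Song, Kaski and Pan [1] address this with ARCADE, which freezes a learned encoder, adapts a linear decoder by Bayesian regression, and discounts the past when it infers a changepoint. They state a regret bound that is logarithmic in the horizon $T$ and linear in the number $\kappa$ of shifts, and they compare it with an oracle that knows the shift times. That bound concerns prediction. The purpose of the model is control, for which their evidence is experimental.

Accurate prediction does not imply good control. The controller decides which features are observed, so a model can predict every observed transition correctly and still recommend the wrong input. Under fixed dynamics, a competing model can be ruled out once and then forgotten. Under shifts it has to be ruled out repeatedly, since it may become true at any moment.

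We ask what this costs, and when the logarithmic rate survives in closed loop. We keep the model structure of [1], but use none of its results. We assume a stable nominal model, bounded features, Gaussian noise, compact inputs, a compact convex decoder set, and costs of at most quadratic growth. We assume no resets, dwell time, minimum jump size or persistent excitation. A shift may depend on the past trajectory, as when a payload is released at a waypoint.

Under these assumptions, the contributions are:

- **The minimax rate of every such system**, up to logarithmic factors and an additive $\kappa$ (Theorem 1). The rate never exceeds $O(\sqrt{\kappa T}\log T)$.
- **An exact criterion for logarithmic regret** when optimal inputs are unique (Theorem 2). If any controller has logarithmic regret against one shift, then a certainty-equivalent controller has regret $O(\kappa\log T)$ against $\kappa$ shifts, without knowing $\kappa$.
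- **Polynomial lower bounds for invisible shifts**, given unique optimal inputs and a growth condition (Theorem 3). Examples realize every exponent in $(0,1/2]$ and show that knowledge of the shift times can be worth a polynomial factor.

### A. Related Works

Logarithmic prediction regret under shifts is well studied [2], [3]. For episodic control of fixed dynamics, Kakade et al. [4] obtain square-root regret with linear decoders, and Wang et al. [5] obtain logarithmic regret when the optimal policy is persistently exciting. Graves and Lai [6] and Ziemann and Sandberg [7] derive lower bounds from alternatives that the optimal policy cannot detect.

For changing dynamics, square-root rates are known in linear-quadratic control [8] and several reinforcement learning models [9]. Iten et al. [10] bound episodic nonlinear control regret in terms of the total variation of the dynamics. Closest to Theorem 2 is the work of Madhusudanarao and Singh [11]. They prove logarithmic regret for piecewise-stationary self-tuning regulators, using a passive detector whose analysis relies on a gap in output power after a change. These works give rates for particular models or algorithms. Our aim is to identify the best rate of each system in a nonlinear class. Linear models with unknown state matrices have unbounded features and lie outside that class.

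Our complexity measure is a steady-state form of the decision–estimation coefficient of Foster, Kakade, Qian and Rakhlin [12], and our controller follows their estimation-to-decisions principle. For fixed models, lower bounds use a localized or constrained coefficient [12], [13]. For adversarial models they use a convexified one [14]. To our knowledge it is new that a single trajectory-triggered shift makes the *unlocalized* coefficient a lower bound. We also use change-of-measure arguments from quickest detection [15] and switching bandits [16], rare parameter updates [17], and log-determinant exploration [18].

## II. Methodology

### A. Model and Regret

Consider

$$x_{k+1}=f_{\rm nom}(x_k,u_k)+\theta_kz_k+\epsilon_k,\qquad z_k=\phi(x_k,u_k)\in\mathbb R^\ell,\qquad x_1=0,$$

with independent $\epsilon_k\sim\mathcal N(0,I_d)$, inputs $u_k\in\mathcal U$, and stage cost $c(x_k,u_k)$. A known nonsingular noise covariance reduces to this case. Only the decoders $\theta_k\in\Theta\subset\mathbb R^{d\times\ell}$ are unknown. Write $\delta_k=x_{k+1}-f_{\rm nom}(x_k,u_k)$.

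**Assumption 1.** The set $\mathcal U\subset\mathbb R^{d_u}$ is compact, and $\Theta$ is compact and convex. The maps $f_{\rm nom},\phi,c$ are continuous, and $|\phi|\le1$. For some norm $\|\cdot\|_*$, some $\rho\in(0,1)$ and some $C_0$,

$$\|f_{\rm nom}(x,u)\|_*\le\rho\|x\|_*+C_0,\qquad |c(x,u)|\le C_0v(x),\qquad v(x):=1+\|x\|_*^2 .$$

This allows, for instance, a Schur-stable linear nominal model with bounded inputs and a quadratic cost. Constants $C$ depend on the system, but not on $T$, $\kappa$, the controller or the environment. Throughout, $1\le\kappa\le T/2$.

Let $\mathcal H_k$ be the history of states and inputs up to $x_k$. A *controller* draws $u_k$ from a distribution determined by $\mathcal H_k$. An *environment* chooses an $\mathcal H_k$-measurable $\theta_k$, with at most $\kappa$ changes on every path. It is *scheduled* if $(\theta_k)$ is deterministic. A *stationary policy* is a kernel $\pi(du\mid x)$. We write $P_\theta w(x,u)$ for the expectation of $w$ at the next state, and $\nu f=\int f\,d\nu$.

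**Lemma 1 (Steady states).** *Under Assumption 1, the following hold uniformly in $\theta$ and $\pi$.*

*(a) For every controller and environment, $\mathbb Ee^{v(x_k)/C}\le C$ and $\mathbb E[v(x_{k+m})\mid\mathcal H_k]\le C+2\rho^{2m}v(x_k)$.*

*(b) Under $(\theta,\pi)$, the pair $(x,u)$ has a unique invariant law $\nu_{\theta,\pi}$, which obeys the same exponential bound. There is $\varrho<1$ such that, whenever $|f|\le v$,*
$$\big|\mathbb E[f(x_{m+1},u_{m+1})\mid x_1=x]-\nu_{\theta,\pi}f\big|\le C\varrho^mv(x).$$
*Moreover, some $w$ with $|w|\le Cv$ solves*
$$\int(f+P_\theta w)(x,u)\,\pi(du\mid x)=w(x)+\nu_{\theta,\pi}f.\tag{1}$$

*(c) There are a number $g_\theta$ and a continuous $h_\theta$, with $|h_\theta|\le Cv$, such that*
$$A_\theta(x,u):=c(x,u)+P_\theta h_\theta(x,u)-h_\theta(x)-g_\theta$$
*satisfies $0\le A_\theta\le Cv$ and $\min_uA_\theta(x,u)=0$.*

Thus $g_\theta$ is the optimal average cost, attained by a measurable minimizer $\pi_\theta(x)$ of $A_\theta(x,\cdot)$. The regret is

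$$\mathrm{Reg}=\mathbb E\sum_{k=1}^TA_{\theta_k}(x_k,u_k).$$

By telescoping, it differs from $\mathbb E\sum_k(c(x_k,u_k)-g_{\theta_k})$ by $O(\kappa\log T)$, and by $O(\kappa)$ in scheduled environments. In the scheduled case it is therefore, within $O(\kappa)$, the excess cost over the best controller that knows all the decoders in advance.

Let $R(T,\kappa)$ be the infimum over controllers of the supremum of $\mathrm{Reg}$ over environments. Let $R_{\rm s}(T,\kappa)\le R(T,\kappa)$ be the same quantity for scheduled environments.

### B. Online Adaptation

Each change of policy causes a transient, so the estimate must be accurate and must also change rarely. We use batched linear regression with resets. Choose an integer $m=O(\log T)$ with $\rho^{2m}\le1/T$, a threshold $b=C_1\log T$ with $C_1$ large, and a point $\theta^0\in\Theta$. Write $\|X\|_V^2=\operatorname{tr}(XVX^\top)$.

1. **Reset.** Begin each epoch with $V=16mI$ and $\hat\theta=\theta^0$.
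2. **Batch update.** Holding $\hat\theta$ fixed, accumulate $G=\sum z_kz_k^\top$ and $S=\sum(\delta_k-\hat\theta z_k)z_k^\top$ until $\operatorname{tr}(V^{-1}G)\ge1/16$. Replace $V$ by $V+G$. Then replace $\hat\theta$ by the $\|\cdot\|_V$-projection of $\hat\theta+SV^{-1}$ onto $\Theta$, and begin a new batch.
3. **Changepoint test.** Let $\hat\theta_k$ be the estimate held in round $k$, and put $q_k(\theta)=\frac12|\delta_k-\hat\theta_kz_k|^2-\frac12|\delta_k-\theta z_k|^2$. Begin a new epoch after round $k$ if $\sum_{j=s}^kq_j(\theta)>b$ for some $\theta\in\Theta$ and some $s$ in the current epoch.
4. **Output.** Let $\bar\theta_k$ be $\hat\theta_{k-m}$, rounded to a fixed finite $1/T$-net of $\Theta$. Here $\hat\theta_j=\theta^0$ for $j\le0$.

The delay in the last step prevents policy changes from being concentrated at unusually large states.

**Lemma 2 (Accurate estimates with few switches).** *Under Assumption 1, for every controller and environment,*
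$$\mathbb E\sum_{k=1}^T|(\theta_k-\bar\theta_k)z_k|^2+\mathbb E\sum_{k=2}^T\mathbf 1\{\bar\theta_k\ne\bar\theta_{k-1}\}\,v(x_k)\le C\kappa\log T .$$

### C. From Estimates to Control

Put $\iota_{\theta,\bar\theta}=\frac12|(\theta-\bar\theta)\phi|^2$, the Kullback–Leibler divergence between the two transition laws. Define

$$\Delta(\theta,\pi)=\nu_{\theta,\pi}c-g_\theta=\nu_{\theta,\pi}A_\theta,\qquad D(\theta,\bar\theta,\pi)=\nu_{\theta,\pi}\,\iota_{\theta,\bar\theta}.$$

When $\theta$ is true, $\Delta$ is the rate at which $\pi$ wastes cost, and $D$ is the rate at which it collects evidence against $\bar\theta$.

Our controller assigns a stationary policy $\pi^{\bar\theta}$ to each model and draws $u_k\sim\pi^{\bar\theta_k}(\cdot\mid x_k)$. The *certainty-equivalent controller* takes $\pi^{\bar\theta}=\pi_{\bar\theta}$.

**Lemma 3 (Regret decomposition).** *Let Assumption 1 hold, and let $\gamma\ge1$. If $\Delta(\theta,\pi^{\bar\theta})\le\gamma D(\theta,\bar\theta,\pi^{\bar\theta})+\eta$ for all $\theta,\bar\theta\in\Theta$, then $\mathrm{Reg}\le\eta T+C\gamma\kappa\log T$.*

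## III. Closed-Loop Regret under Nonstationarity

The best trade-off available in Lemma 3 is described by

$$\mathsf{dec}(\gamma)=\sup_{\bar\theta\in\Theta}\ \inf_\pi\ \sup_{\theta\in\Theta}\big\{\Delta(\theta,\pi)-\gamma D(\theta,\bar\theta,\pi)\big\},\qquad \Lambda(n)=\inf_{\gamma\ge1}\{\gamma+n\,\mathsf{dec}(\gamma)\}.$$

These quantities involve only stationary policies and constant decoders.

*Can a controller with unlimited memory and computation do substantially better?*

**Theorem 1 (Minimax regret).** *Under Assumption 1,*
$$\frac{\kappa\,\Lambda(T/\kappa)}{C\log^2T}-\kappa\ \le\ R(T,\kappa)\ \le\ C\kappa\,\Lambda(T/\kappa)\log T .$$
*Moreover, $R(T,\kappa)\le C\sqrt{\kappa T}\log T$.*

No regularity of $\mathsf{dec}$ is required. The lower bound converts an arbitrary controller into one stationary policy that achieves a good trade-off against all alternative decoders at once.

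*When does the logarithmic prediction rate carry over to control?*

Theorem 1 does not resolve logarithmic factors, so this question needs a separate argument.

**Assumption 2.** For each $\theta$ and Lebesgue-almost every $x$, the function $A_\theta(x,\cdot)$ has a unique zero.

Define the *visibility constant*

$$\Gamma=\inf\big\{\gamma\ge0:\ \Delta(\theta,\pi_{\bar\theta})\le\gamma D(\theta,\bar\theta,\pi_{\bar\theta})\ \text{ for all }\theta,\bar\theta\in\Theta\big\}\in[0,\infty].$$

**Theorem 2 (Logarithmic regret is equivalent to visibility).** *Under Assumptions 1 and 2, the following are equivalent:*

1. *$R_{\rm s}(T,1)=O(\log T)$.*
2. *$\Gamma<\infty$.*
3. *The certainty-equivalent controller has $\mathrm{Reg}\le C\kappa\log T$ for all $T$, $\kappa$ and environments.*

*For fixed $\kappa$, $\liminf_{T\to\infty}R_{\rm s}(T,\kappa)/\log T\ge\lceil\kappa/2\rceil\,\Gamma$. If $\Gamma>0$, then $R_{\rm s}(T,\kappa)\ge\kappa\log(T/\kappa)/C$ whenever $T/\kappa\ge C$.*

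Thus probing cannot produce a logarithmic rate where this certainty-equivalent controller fails to. If $0<\Gamma<\infty$, the minimax regret has order exactly $\kappa\log T$ for $\kappa\le T^{1-a}$, for any fixed $a>0$ and large $T$.

**Remark.** If $\Delta(\theta,\pi_{\bar\theta})\le K\|\theta-\bar\theta\|_F^2$ and $\nu_{\theta,\pi_{\bar\theta}}[\phi\phi^\top]\succeq\lambda I$ for all pairs, then $\Gamma\le2K/\lambda$. Excitation is not necessary, since a shift that does no harm need not be seen.

*What does a harmful but invisible shift cost?*

**Theorem 3 (Invisible shifts).** *Let Assumptions 1 and 2 hold. Suppose that some pair $\theta,\bar\theta\in\Theta$ has $\Delta(\theta,\pi_{\bar\theta})>0$ and*
$$\iota_{\theta,\bar\theta}(x,u)\le K_0A_{\bar\theta}(x,u)^\alpha\quad\text{for all $u$ and almost every $x$},\tag{2}$$
*where $\alpha\in(0,1]$. Then $R_{\rm s}(T,\kappa)\ge\kappa(T/\kappa)^{\alpha/(1+\alpha)}/C$ whenever $T/\kappa\ge C$.*

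Condition (2) holds with $\alpha=1$ if $D(\theta,\bar\theta,\pi_{\bar\theta})=0$, the encoder is uniformly Lipschitz in $u$, and $A_{\bar\theta}(x,u)\ge|u-\pi_{\bar\theta}(x)|^2/C$. Indeed, the invariant state law has a positive density, so $(\theta-\bar\theta)\phi(x,\pi_{\bar\theta}(x))=0$ almost everywhere. In this nondegenerate case, one harmful invisible pair makes the minimax regret $\sqrt{\kappa T}$ up to one logarithm.

## IV. Examples and Results

Both examples have $d=\ell=2$, $f_{\rm nom}=0$ and scalar decoders $\theta=\vartheta I_2$. The cost depends on the first state coordinate $x^{(1)}$, and the second coordinate acts as a sensor. Both satisfy Assumptions 1 and 2.

### A. Every Exponent Occurs

Fix $\alpha\in(0,1]$, and take

$$\vartheta\in[0,1],\qquad \mathcal U=[0,2],\qquad\phi=(u,u^\alpha)/3,\qquad c=u^2/2-3x^{(1)}.$$

Then $h_\vartheta=-3x^{(1)}$ and $A_\vartheta=(u-\vartheta)^2/2$. For $t\in(0,1]$, the constant input $\bar\vartheta+t$ gives

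$$\Delta\le t^2+(\vartheta-\bar\vartheta)^2,\qquad D\ge(\vartheta-\bar\vartheta)^2t^{2\alpha}/18 .$$

Hence $\mathsf{dec}(18t^{-2\alpha})\le t^2$ and $\Lambda(n)\le19n^{\alpha/(1+\alpha)}$. The pair $\bar\vartheta=0$, $\vartheta=1$ satisfies the hypotheses of Theorem 3. So for large $T/\kappa$, both $R$ and $R_{\rm s}$ equal $\kappa(T/\kappa)^{\alpha/(1+\alpha)}$ up to a factor $C\log T$.

Replacing the sensor feature $u^\alpha$ by $1$ gives $\Gamma=9$, and the regret becomes logarithmic.

### B. The Value of Knowing the Shift Times

Let $p(u)=e^{-1/u}$, with $p(0)=0$, and take

$$\vartheta\in[-1,1],\qquad\mathcal U=[0,1],\qquad\phi=\big(p(u),\sqrt{p(u)}\big),\qquad c=\int_0^usp'(s)\,ds-x^{(1)}.$$

Then $A_\vartheta=\int_{\max(\vartheta,0)}^u(s-\vartheta)p'(s)\,ds$. For $\bar\vartheta=-1$ and $\vartheta=1$ we have $\iota\le4p(u)\le4A_{\bar\vartheta}$ and $\Delta(\vartheta,\pi_{\bar\vartheta})>0$. Theorem 3 gives $R_{\rm s}(T,\kappa)\ge\sqrt{\kappa T}/C$ for large $T/\kappa$.

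Now suppose that the times of the scheduled shifts are announced, and let $L=\log T\ge2$. At the start of each segment, apply $u=1$ for $CL^5$ rounds. With probability at least $1-1/T$, this locates $\vartheta$ in an interval $\mathcal I\subset[-1,1]$ of length at most $L^{-2}$. There are two cases.

- If $\max\mathcal I\le1/L$, apply $u=0$. The regret per round is at most $p(1/L)=1/T$.
- Otherwise $\mathcal I\subset[1/(2L),1]$. On $\mathcal I$, the function $p$ varies by a factor of at most $e^4$, and $p'\le4L^2p$. The visibility constant of $\mathcal I$ is therefore $O(L^2)$. Lemma 3, whose constant is uniform over such intervals, gives regret $O(L^3)$ for the rest of the segment.

Failure of the interval contributes $O(1)$ per segment, so the total is $O(\kappa\log^5T)$. Even for $\kappa=1$, no controller comes within logarithmic factors of the oracle that knows the shift times. In particular, Theorem 1 cannot be obtained by adding up the minimax regrets of stationary segments.

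## V. Conclusion

For stable systems with linear decoders, the control cost of changepoints is governed, up to logarithms, by a steady-state trade-off between wasted cost and collected evidence. With unique optimal inputs, the logarithmic prediction rate carries over to control exactly when shifts are visible, and passive adaptation then suffices. Otherwise every controller pays more, by an amount that can reach the square-root rate.

## VI. Limitations

The bounds of Theorem 1 differ by a factor of order $\log^3T$. Its lower bound uses trajectory-triggered shifts, and we have not characterized scheduled regret for every system. The lower bounds of Theorems 2 and 3 do hold for scheduled shifts. All our controllers know $T$, and outside the visible case their tuning also uses $\kappa$. Constants depend on mixing rates and may be large. We do not address the computation of the policies, unstable nominal models, or unbounded features.

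## Appendix: Proofs

### A. Proof of Lemma 1

Since $\theta\phi$ is bounded,

$$\|x_{k+m}\|_*\le\rho^m\|x_k\|_*+\sum_{j<m}\rho^j\big(C+\|\epsilon_{k+m-1-j}\|_*\big).$$

This gives (a), using Jensen's inequality for the exponential moment. It also gives $P_\theta v\le\rho'v+C$ for some $\rho'<1$. On each sublevel set of $v$, the transition laws are Gaussians with bounded means, so they dominate a fixed positive multiple of one probability measure.

We use Harris' theorem in the form of [19]. If a Markov kernel has this drift bound, and this minorization on a large enough sublevel set, then it contracts the seminorm

$$[h]=\sup_{x\ne y}\frac{|h(x)-h(y)|}{2+\beta v(x)+\beta v(y)}$$

by a factor $\varrho<1$. Here $\beta>0$ and $\varrho$ depend only on the constants in the two conditions.

Applied to $(\theta,\pi)$, this gives the invariant law and the geometric bound in (b). Summing the centered expectations over $m\ge0$ gives $w$. Applied to a policy that uses $u$ at $x$ and $u'$ at $y$, it gives

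$$|P_\theta h(x,u)-P_\theta h(y,u')|\le\varrho[h]\,(2+\beta v(x)+\beta v(y)).$$

Hence $h\mapsto\min_u(c+P_\theta h)$ is a contraction on continuous functions of finite seminorm, modulo constants. Its fixed point, normalized by $h(0)=0$, gives (c). All these objects are limits of iterations, so they are measurable in $\theta$. ∎

We will often use a consequence of (a): the expected maximum of $v(x_k)$ over $n+1$ fixed consecutive times, $n\ge2$, is at most $C\log n$.

### B. Comparing Two Steady States

**Lemma 4.** *Write $\nu=\nu_{\theta,\pi}$, $\bar\nu=\nu_{\bar\theta,\pi}$, $\iota=\iota_{\theta,\bar\theta}$ and $D=\nu\iota$. For real $n\ge2$ and $L=\log n$,*

$$|\nu f-\bar\nu f|\le C\min(D,\bar\nu\iota)^{1/2}\qquad\text{if }|f|\le v,\tag{3}$$
$$\bar\nu\iota\le CLD+C/n^2,\tag{4}$$
$$\nu f\le2\bar\nu f+CL^2D+C/n^2\qquad\text{if }0\le f\le v.\tag{5}$$

*Proof.* Let $w$ solve (1) for $(\bar\theta,\pi,f)$. Integrating against $\nu$ gives $\nu f-\bar\nu f=\nu[P_\theta w-P_{\bar\theta}w]$. The $\chi^2$-divergence between the two transitions is $e^{2\iota}-1\le C\iota$, so $|P_\theta w-P_{\bar\theta}w|\le Cv\sqrt\iota$. Cauchy–Schwarz and symmetry give (3).

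Next, start both systems from $\nu$ and run them for $j=\lceil CL\rceil$ transitions. The divergence of the $\theta$-path law from the $\bar\theta$-path law is $jD$. For $0\le f\le K$, let $a$ and $\bar a$ be the expectations of $f$ at the final time. Then $a=\nu f$, and $|\bar a-\bar\nu f|\le CKn^{-3}$ by Lemma 1(b). Since squared Hellinger distance is at most KL divergence,

$$(\sqrt a-\sqrt{\bar a})^2\le KjD .$$

So each of $a,\bar a$ is at most twice the other plus $2KjD$. Taking $f=\iota$ gives (4). For (5), truncate $f$ at $K=CL$. By the exponential moment bound, this loses at most $C/n^2$. ∎

By (3), $\nu_{\theta,\pi}c$ is Lipschitz in $\theta$, uniformly in $\pi$. Hence $g_\theta$, $\Delta$ and $D$ are continuous in $\theta$.

### C. Proof of Lemma 2

Put $a_k=(\theta_k-\hat\theta_k)z_k$. Let $V_j,G_j,S_j$ be the matrices of batch $j$, with $V_j$ taken before its update, and let $N_j=\sum\epsilon_kz_k^\top$ over that batch.

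Each round adds at most $1/(16m)$ to $\operatorname{tr}(V_j^{-1}G_j)$. This trace is therefore at most $1/8$, and a completed batch has at least $m$ rounds. A completed batch multiplies $\det V$ by at least $17/16$, so each epoch has at most $C\log T$ batches. Cauchy–Schwarz and the martingale isometry give

$$\|S_j\|^2_{V_j^{-1}}\le\tfrac14\sum_{k\in\text{batch }j}|a_k|^2+2\|N_j\|^2_{V_j^{-1}},\qquad \mathbb E\sum_j\|N_j\|^2_{V_j^{-1}}\le\tfrac d8\,\mathbb E[\#\text{batches}].\tag{6}$$

*Step 1: an epoch before its first shift.* Condition on the start of an epoch, and let $\theta^*$ be the decoder there. Stop all sums just before the first shift, or at the end of the epoch. Let $e_j$ be $\theta^*$ minus the estimate in batch $j$, and apply a virtual update to the last, incomplete batch. Projection is nonexpansive and $S_j=e_jG_j+N_j$, so

$$\|e_{j+1}\|^2_{V_{j+1}}\le\|e_j\|^2_{V_j}-\|e_j\|^2_{G_j}-2\langle e_j,N_j\rangle+\|S_j\|^2_{V_j^{-1}}.$$

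Here $\|e_j\|_{G_j}^2$ is the batch sum of $|a_k|^2$, and the inner products sum to a stopped martingale. With (6) and $\|e_1\|_{V_1}^2\le Cm$, this gives $\mathbb E\sum|a_k|^2\le C\log T$.

*Step 2: false resets.* On the same stretch, $q_k(\theta^*)=\frac12|a_k|^2+\langle a_k,\epsilon_k\rangle$. By Step 1 and Doob's inequality, the largest sum of these terms over an interval has expectation at most $C\log T$. For an interval $J$, with $G_J,N_J$ defined as for batches,

$$\sum_{k\in J}\big(q_k(\theta)-q_k(\theta^*)\big)=\langle\theta-\theta^*,N_J\rangle-\tfrac12\|\theta-\theta^*\|_{G_J}^2\le\tfrac12\|N_J\|^2_{(I+G_J)^{-1}}+C .$$

The self-normalized inequality [17, Theorem 1] states that, for one row of $N_J$ and a fixed left endpoint, the squared norm is at most $\log\det(I+G_J)+2\log(1/\xi)$ for all right endpoints, with probability at least $1-\xi$. Take $\xi=1/(4dT)$ and a union bound. For large $C_1$, Markov's inequality now shows that the epoch ends in a reset before any shift with conditional probability at most $1/2$.

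Every other reset ends an epoch that contains a shift. The number $N$ of epochs therefore satisfies $\mathbb EN\le1+\kappa+\mathbb EN/2$, so $\mathbb EN\le2(\kappa+1)$. The expected number of batches is at most $C\kappa\log T$.

*Step 3: total error.* Cut the horizon at resets and shifts into at most $N+\kappa$ pieces. On each piece, the sum of $q_k(\theta_k)$ excluding the last round is at most $b$, since no reset occurred earlier in the piece. Thus

$$\sum_kq_k(\theta_k)\le2b(N+\kappa)+\sum_k\big(q_k(\theta_k)-b\big)_+ .$$

The last sum has bounded expectation because $q_k(\theta_k)\le C+C|\epsilon_k|$. The left side has expectation $\frac12\mathbb E\sum_k|a_k|^2$, which is therefore at most $C\kappa\log T$.

*Step 4: the delay.* The $m$ rounds after a reset contribute at most $Cm$ to $\sum_k|(\hat\theta_k-\hat\theta_{k-m})z_k|^2$. In any other round, at most one batch update separates the two estimates. Update $j$ has squared Frobenius norm at most $\|S_j\|_{V_j^{-1}}^2/(16m)$ and affects $m$ rounds. By (6) and Step 3, the expected total is at most $C\kappa\log T$. Rounding costs a constant factor and an additive $O(1)$.

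Finally, the event $\{\bar\theta_k\ne\bar\theta_{k-1}\}$ belongs to $\mathcal H_{k-m}$. By Lemma 1(a) and $\rho^{2m}\le1/T$, the second sum in the lemma has expectation at most $C\,\mathbb E[\#\text{batches}]+C$. ∎

### D. Proof of Lemma 3 and the Upper Bounds in Theorem 1

Let $w_k$ solve (1) for the decoder $\theta_k$, the policy $\pi^{\bar\theta_k}$, and the function $f_k=A_{\theta_k}-\gamma\iota_{\theta_k,\bar\theta_k}$. Then $|w_k|\le C\gamma v$, and

$$\mathbb E[f_k(x_k,u_k)\mid\mathcal H_k]\le\eta+w_k(x_k)-\mathbb E[w_k(x_{k+1})\mid\mathcal H_k].$$

Sum over $k$. The $w_k$ terms cancel except at the endpoints, at the shifts, and at the changes of $\bar\theta_k$. The first two contribute at most $C\gamma\kappa\,\mathbb E\max_kv(x_k)\le C\gamma\kappa\log T$. Lemma 2 bounds the third contribution and also the sum of the $\gamma\iota$ terms. This proves Lemma 3. Letting $\eta\downarrow\mathsf{dec}(\gamma)$ and optimizing over $\gamma$ gives the first upper bound of Theorem 1.

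For the square-root bound, fix $\bar\theta$ and $t\in(0,1]$. The pairs

$$(J_\pi,G_\pi)=\big(\nu_{\bar\theta,\pi}c,\ \nu_{\bar\theta,\pi}[\phi\phi^\top]\big)$$

form a bounded set. It is convex, because a mixture of invariant laws is invariant for the policy obtained by disintegrating it. Let $(J_0,G_0)$ minimize $J-t\log\det(G+t^2I)$ over its closure, and put $W=G_0+t^2I$. First-order optimality gives

$$J_0\le J_{\pi'}-t\operatorname{tr}(W^{-1}G_{\pi'})+t\ell\qquad\text{for all }\pi'.$$

Take $\pi'=\pi_\theta$ and $E=\theta-\bar\theta$. By (3),

$$J_{\pi'}-g_\theta\le C\|E\|_{G_{\pi'}}\le C\|E\|_W\sqrt{\operatorname{tr}(W^{-1}G_{\pi'})}\le t\operatorname{tr}(W^{-1}G_{\pi'})+C\|E\|_W^2/t .$$

Hence $J_0-g_\theta\le t\ell+C\|E\|_W^2/t$.

Choose $\pi$, independently of $\theta$, with $J_\pi\le J_0+t$ and $G_\pi\succeq G_0-t^2I$. Write $D=D(\theta,\bar\theta,\pi)$. Inequality (4) with $n=2/t$ gives $\|E\|_W^2\le C\log(2/t)D+Ct^2$, and (3) gives $\nu_{\theta,\pi}c\le J_\pi+t+CD/t$. Therefore

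$$\Delta(\theta,\pi)\le Ct+C\,\frac{\log(2/t)}{t}\,D\qquad\text{for all }\theta .$$

Apply Lemma 3 with $t=\sqrt{\kappa/T}\log T$. If this exceeds $1$, use $\mathrm{Reg}\le CT$ instead. ∎

### E. Proof of the Lower Bound in Theorem 1

Divide the horizon into $M=\lceil\kappa/2\rceil$ blocks of length $n=\lfloor T/M\rfloor$, ignoring leftover rounds. Each block starts from a decoder $\bar\theta$ and has at most one shift away from it. This uses at most $2M-1\le\kappa$ shifts. Since $A_\theta\ge0$, we may build the environment one block at a time and add the regrets.

Fix a controller and the environment of the earlier blocks. Number the current rounds $1,\dots,n$, keeping earlier rounds in the history. Let $\bar{\mathbb P},\bar{\mathbb E}$ refer to the block with no shift, and put $L=\log n$. Let $r$ be one plus the supremum of the block regret over environments with at most one shift. We show that some stationary policy $\pi$ satisfies

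$$\Delta(\theta,\pi)\le CrL^2\big(D(\theta,\bar\theta,\pi)+1/n\big)\qquad\text{for all }\theta\in\Theta.\tag{7}$$

*Step 1: stop when the controller becomes vulnerable.* Let $\Theta_0$ be a countable dense subset of $\Theta$. Let $Q_k(\theta)$ be the conditional expected regret in rounds $k,\dots,n$, given $\mathcal H_k$, if the decoder shifts to $\theta$ at time $k$. Let $\tau$ be the first $k\le n$ with $\sup_{\theta\in\Theta_0}Q_k(\theta)>2r$, or $n+1$ if there is none.

An environment can shift at $\tau$ to the first such $\theta$ in an enumeration of $\Theta_0$. Its regret is at least $2r\,\bar{\mathbb P}(\tau\le n)$. Hence $\bar{\mathbb P}(\tau\le n)\le1/2$. Note that $\tau$ does not depend on any particular alternative $\theta$.

*Step 2: cut time by information.* Fix $\theta\in\Theta_0$, and write $A_k=A_\theta(x_k,u_k)$ and $\iota_k=\iota_{\theta,\bar\theta}(x_k,u_k)$. Put $\eta=1/(16L)$ and $s_0=1$. Let $s_{i+1}$ be one plus the first $k\ge s_i$ with $\sum_{j=s_i}^k\iota_j>\eta$, capped at $n+1$. These are stopping times.

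Consider a shift to $\theta$ at $s_i$. For $s_i\le k<s_{i+1}$, its likelihood ratio with respect to $\bar{\mathbb P}$ on $(\mathcal H_k,u_k)$ is

$$\exp\Big(X_{i,k}-\sum_{j=s_i}^{k-1}\iota_j\Big),\qquad X_{i,k}=\sum_{j=s_i}^{k-1}\langle(\theta-\bar\theta)z_j,\delta_j-\bar\theta z_j\rangle .$$

The information sum is at most $\eta$. Under $\bar{\mathbb P}$, the martingale $X_{i,k}$ has conditionally Gaussian increments of total variance at most $2\eta$ on this range. It therefore reaches $-1$ there with probability at most $e^{-1/(4\eta)}=n^{-4}$.

Let $\mathcal B$ be the event that this happens for some $i$. Then $\bar{\mathbb P}(\mathcal B)\le n^{-3}$, and Cauchy–Schwarz gives $\bar{\mathbb E}[\mathbf 1_{\mathcal B}\sum_kA_k]\le C$. Whenever $X_{i,k}>-1$, the likelihood ratio is at least $e^{-2}$. Changing measure term by term yields

$$\bar{\mathbb E}\sum_{k<\tau}A_k\le C+e^2\sum_i\bar{\mathbb E}\big[Q_{s_i}(\theta)\mathbf 1\{s_i<\tau\}\big]\le C+2e^2r\,\bar{\mathbb E}\,\#\{i:s_i<\tau\}.$$

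Every piece that starts before $\tau$, except the last, collects more than $\eta$ information before $\tau$. Consequently,

$$\bar{\mathbb E}\sum_{k<\tau}A_k\le Cr\Big(1+L\,\bar{\mathbb E}\sum_{k<\tau}\iota_k\Big).\tag{8}$$

*Step 3: extract a stationary policy.* Put $\bar n=\bar{\mathbb E}(\tau-1)\ge n/2$. Define a probability measure by

$$\hat\nu f=\frac1{\bar n}\,\bar{\mathbb E}\sum_{k<\tau}f(x_k,u_k).$$

Let $\pi$ be the conditional law of $u$ given $x$ under $\hat\nu$, and let $\bar\nu=\nu_{\bar\theta,\pi}$. For $|f|\le v$, integrate (1) for $(\bar\theta,\pi,f)$ against $\hat\nu$. The sum telescopes, giving

$$|\hat\nu f-\bar\nu f|=\frac1{\bar n}\big|\bar{\mathbb E}[w(x_1)-w(x_\tau)]\big|\le CL/n .$$

Thus (8) implies $\bar\nu A_\theta\le Cr\,(L^2/n+L\,\bar\nu\iota_{\theta,\bar\theta})$. Inequalities (4) and (5) give (7) for $\theta\in\Theta_0$, and continuity extends it to $\Theta$.

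*Step 4: choose the reference decoder.* We claim that $\bar\theta$ can be chosen, depending only on $n$, so that $\Lambda(n)\le CrL^2$. This is immediate if $\Lambda(n)<3$. Otherwise put $\gamma=\Lambda(n)/3$, so that $n\,\mathsf{dec}(\gamma)\ge2\gamma$. Choose $\bar\theta$ with

$$\inf_\pi\sup_\theta\{\Delta(\theta,\pi)-\gamma D(\theta,\bar\theta,\pi)\}>\gamma/n .$$

This is compatible with (7) only if $CrL^2>\gamma$, which proves the claim.

Finally, $n\ge T/(2\kappa)$ gives $\Lambda(n)\ge\Lambda(T/\kappa)/2$. Summing over the $M$ blocks completes the proof. ∎

### F. Proofs of Theorems 2 and 3

Fix $\theta,\bar\theta$. Write $\nu=\nu_{\theta,\pi_{\bar\theta}}$, $\iota=\iota_{\theta,\bar\theta}$, $\Delta=\nu A_\theta$ and $D=\nu\iota$, and suppose $\Delta>0$. We first show that a controller which is nearly optimal for $\bar\theta$ behaves like $\pi_{\bar\theta}$ even when $\theta$ is true.

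**Lemma 5.** *Let Assumptions 1 and 2 hold, let $f\in\{A_\theta,\iota\}$, and let $\zeta>0$. There is $K$ with the following property. For every controller and every fixed window of $m$ rounds, starting after round 1, during which the decoder is $\theta$, there is $Y\ge0$ with $\mathbb EY\le\zeta m+K\sqrt m$ such that*
$$\Big|\sum_{k\in J}\big(f(x_k,u_k)-\nu f\big)\Big|\le K\sum_{k\in J}A_{\bar\theta}(x_k,u_k)+Y$$
*for every initial part $J$ of the window.*

*Proof.* Let $w$ solve (1) for $(\theta,\pi_{\bar\theta},f)$, and put $B=f-\nu f+P_\theta w-w$. This function is continuous in $u$, vanishes at $u=\pi_{\bar\theta}(x)$, and is bounded by $Cv$. By Assumption 2 and Dini's theorem,

$$b_K(x)=\sup_u\big(|B(x,u)|-KA_{\bar\theta}(x,u)\big)_+\downarrow0\quad\text{for almost every }x .$$

After round 1, the states have uniformly bounded densities, and $v(x_k)$ is uniformly integrable. So $\mathbb Eb_K(x_k)\le\zeta$ for large $K$, uniformly in $k$ and in the controller.

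The sum in the lemma equals $\sum_JB(x_k,u_k)$, plus two boundary values of $w$, plus a martingale whose increments have bounded second moments. Let $Y$ be the sum over the window of $b_K(x_k)$, plus the maxima of the boundary and martingale terms in absolute value. These maxima have expectation $O(\sqrt m)$. ∎

Use the blocks of Appendix E, now with scheduled shifts. Let $r_0$ be the regret of the current block when its decoder stays at $\bar\theta$. For large $n$ and the values $m\le\sqrt n$ used below, the block contains at least $n/(2m)$ disjoint windows of length $m$ after its first round. One of them satisfies

$$\bar{\mathbb E}\sum_{\rm window}A_{\bar\theta}\le2mr_0/n .\tag{9}$$

Let $\mathbb P$ be the law when the decoder shifts to $\theta$ at the start of that window. Put $\mathcal E=\{\sum_{\rm window}A_{\bar\theta}\ge1\}$, so that $\bar{\mathbb P}(\mathcal E)\le2mr_0/n$. By Lemma 5 with $f=A_\theta$, the block regret under $\mathbb P$ is at least

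$$m\Delta\,\mathbb P(\mathcal E^c)-\zeta m-K(1+\sqrt m).\tag{10}$$

*Proof of Theorem 2.* Fix $a>0$ and $a'$ with $aD<a'<1$, and take $m=\lfloor a\log n\rfloor$. We show that some schedule forces block regret at least $(a\Delta-o(1))\log n$, uniformly over controllers. We may assume $r_0\le\log^2n$.

Let $\sigma$ be the round at which the running window sum of $A_{\bar\theta}$ first reaches $1$, or the last round of the window if it never does. The event $\mathcal E$ is determined by $(\mathcal H_\sigma,u_\sigma)$. Under $\mathbb P$, the log-likelihood ratio of these observations is

$$Z=\sum_{k<\sigma}\big(\iota(x_k,u_k)+\langle(\theta-\bar\theta)z_k,\epsilon_k\rangle\big),$$

where the sum runs over rounds of the window. Lemma 5 with $f=\iota$ gives $Z\le mD+K+Y+|X|$, where $X$ is the martingale term and $\mathbb E|X|\le C\sqrt m$. By Markov's inequality, $\mathbb P(Z>a'\log n)\le a\zeta/(a'-aD)+o(1)$. Also,

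$$\mathbb P(\mathcal E,\ Z\le a'\log n)\le n^{a'}\,\bar{\mathbb P}(\mathcal E)\to0 .$$

Since $\zeta$ is arbitrary, $\mathbb P(\mathcal E)\to0$, and (10) gives the claim.

Add the regrets of the $\lceil\kappa/2\rceil$ blocks. Letting $a\uparrow1/D$, or $a\to\infty$ if $D=0$, and taking the supremum over pairs gives the stated limit inferior. Keeping one pair and one $a$ fixed gives the bound $\kappa\log(T/\kappa)/C$.

In particular, statement 1 implies statement 2. Lemma 3 with $\gamma=\max(1,\Gamma)$ and $\eta=0$ shows that 2 implies 3. Finally, 3 implies 1 by taking $\kappa=1$. ∎

*Proof of Theorem 3.* Take $m=\lfloor n^{\alpha/(1+\alpha)}\rfloor$ and a small constant $\xi>0$. If $r_0\ge\xi m$, the block already has regret of order $m$. Otherwise (9) gives $\bar{\mathbb P}(\mathcal E)\le2\xi$. By (2), (9) and Jensen's inequality, the divergence of $\bar{\mathbb P}$ from $\mathbb P$ up to the end of the window is

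$$\bar{\mathbb E}\sum_{\rm window}\iota\le K_0\,m\,(2\xi m/n)^\alpha\le K_0(2\xi)^\alpha .$$

For small $\xi$, Pinsker's inequality gives $\mathbb P(\mathcal E)\le1/4$. With $\zeta=\Delta/4$, the bound (10) is at least $m\Delta/4$ for large $n$. Summing over the blocks completes the proof. ∎
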